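\documentclass[11pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\diff}{\,\mathrm{d}}

\title{Super-Convergence of Deep ReLU Networks in Log-Barron Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Song, Ko and Hong proved that ReLU networks of width $d+4$ and depth $L$ approximate functions in the log-Barron space with $L^2$ error $O(L^{-1/2})$. We double this exponent. For the same space and the same width, we obtain the error $C\min\{d^{1/2},L^{1/4}\}L^{-1}\log^4L$ with an absolute constant $C$, and we show that no fixed width gives a worst-case error of smaller order than $L^{-1}$. The proof uses the Chinese remainder theorem to evaluate $m$ unrelated Fourier modes with a depth that grows like $\sqrt m$ instead of $m$. For the spectral Barron space $\sB^s$, the construction gives the rate $L^{-1-2s/d}$, which is optimal up to logarithmic factors and answers a question of Ma and Yang. We also prove that the optimal exponent for $H^1$ approximation in the first-order log-Barron space is $1$, using width $4d+O(1)$.
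\end{abstract}

\section{Introduction}
A basic problem in the theory of deep learning is to determine how much accuracy additional layers can buy. For classical smoothness classes, very deep ReLU networks of fixed width attain twice the exponent of splines or wavelets with the same number of parameters \cite{Y18,LSYZ,S23}. This phenomenon is called super-convergence. The doubled exponent, however, still tends to zero as the input dimension $d$ grows.

Barron-type spaces avoid this degeneration. They are defined by the integrability of a weighted Fourier transform, and sampling $m$ Fourier modes gives an $L^2$ error of order $m^{-1/2}$ in every dimension \cite{B93}. Song, Ko and Hong \cite{SKH} introduced the log-Barron space $\sB^{\log}$, whose weight is only $\log_2(2+|\xi|_1)$, and obtained the error $O(L^{-1/2})$ with width $d+4$ and depth $L$. For the space $\sB^s$ with weight $1+|\xi|_1^s$, Ma and Yang \cite{MY} obtained the rate $S^{-1/2-s/d}$ with $S$ parameters, up to logarithms, and asked whether super-convergence occurs. Both constructions spend a separate subnetwork on each mode.

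In this paper, we show that the modes can share their layers. The network computes one large integer whose residues modulo about $\sqrt m$ different primes represent that many different modes. It repeats this about $\sqrt m$ times, adds the suitably scaled results, and recovers the sum of all $m$ modes by taking a single fractional part. No relation among the frequencies is needed. Table~\ref{tab} compares the resulting rates with earlier ones.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\caption{Approximation by ReLU networks of depth $L$. The notation $\widetilde O$ hides logarithmic factors. In the two rows for $\sB^s$, the constants depend on $d$ and $s$.}\label{tab}
\begin{tabular}{c|c|c|c|c}
\toprule
 & Space & Architecture & Norm & Error\\
\midrule
Song, Ko and Hong \cite{SKH} & $\sB^{\log}$ & width $d+4$ & $L^2$ & $O(L^{-1/2})$\\
Song, Ko and Hong \cite{SKH} & $\sB^{1,\log}$ & width $d+4$ & $H^1$ & $O(L^{-1/2})$\\
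Ma and Yang \cite{MY} & $\sB^s$ & $S$ parameters & $L^\infty$ & $\widetilde O(S^{-1/2-s/d})$\\
\midrule
\textbf{Theorem \ref{thm:L2}} & $\sB^{\log}$ & width $d+4$ & $L^2$ & $\widetilde O(\min\{d^{1/2}L^{-1},L^{-3/4}\})$\\
\textbf{Theorem \ref{thm:Bs}} & $\sB^s$ & width $d+4$ & $L^2$ & $\widetilde O(L^{-1-2s/d})$\\
\textbf{Theorem \ref{thm:H1}} & $\sB^{1,\log}$ & width $4d+O(1)$ & $H^1$ & $\widetilde O(d^4L^{-1})$\\
\bottomrule
\end{tabular}
\end{table}

The paper makes three contributions.
\begin{itemize}
\item We determine the optimal exponent of $L^2$ approximation in $\sB^{\log}$. For every fixed $d$, the worst-case error at width $d+4$ lies between constant multiples of $L^{-1}$ and $L^{-1}\log^4L$. With a constant independent of $d$, as in \cite{SKH}, we obtain $L^{-3/4}\log^4L$.
\item We prove super-convergence in $\sB^s$ for every $s>0$, matching the lower bound of \cite{MY} up to logarithmic factors.
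\item We show that the doubled exponent persists when first derivatives are approximated as well, and that it is again optimal.
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:aux} contains the notation and the arithmetic construction. Section~\ref{sec:space} treats sparse approximation and lower bounds in the log-Barron space. The $L^2$ and $H^1$ upper bounds are proved in Sections~\ref{sec:L2} and~\ref{sec:H1}. Section~\ref{sec:conclusion} describes what remains open.

\section{Related Works}\label{sec:related}
Dimension-independent rates go back to Barron \cite{B93}, who used Maurey's sampling argument. For $f\in\sB^s$, sums of $m$ cosines achieve the $L^2$ error $m^{-1/2-s/d}$ \cite{SX}, and the same uniform error up to a logarithm \cite{MSX}. Liao and Ming \cite{LM} and Liao, Ming and Yu \cite{LMY} found the sharp rate $W^{-sL}$ for ReLU networks of width $W$ when $sL\le\frac12$. The closest results to ours are \cite[Corollaries 5.4 and 6.3]{SKH} and \cite[Theorem 2.1]{MY}, listed in Table~\ref{tab}. Like these works, we first reduce to a finite Fourier sum. The improvement lies in how that sum is evaluated.

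Super-convergence rests on the bit extraction technique of Bartlett, Maiorov and Meir \cite{BMM}. Yarotsky \cite{Y18} brought it to approximation theory, and it was developed in \cite{LSYZ,S23}, among other works. There, a network stores a table and retrieves a few entries for each input. In a sparse Fourier sum, every term contributes at every input, so retrieving the terms one by one would lose the gain.

Performing several computations at once through the Chinese remainder theorem is a classical idea. A close analogue of our use of it is batching in homomorphic encryption \cite{SV}, and our square-root balance resembles that of Paterson and Stockmeyer \cite{PS}. Fan et al.\ \cite{FLWW} use the Chinese remainder theorem for a different purpose, namely to store function values in super-expressive networks of fixed size. We also use Telgarsky's counting of linear pieces \cite{T16}, the approximate product of \cite{Y17,GKP}, and the removal of exceptional regions by medians \cite{LSYZ,S23}.

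\section{Notations and Auxiliary Results}\label{sec:aux}
All logarithms have base $2$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ are absolute. We write $e(t)=e^{2\pi\mathrm it}$, $\{t\}=t-\lfloor t\rfloor$, and $\|t\|_\bT=\operatorname{dist}(t,\bZ)$. Target functions are real-valued and have the form $f(x)=\int_{\bR^d}\hat f(\xi)e(\xi\cdot x)\diff\xi$ with $\hat f\in L^1$. With $\ell(\xi)=\log(2+|\xi|_1)$, the spaces of \cite{SKH} are given by the norms
\[
\|f\|_{\sB^s}=\int(1+|\xi|_1^s)|\hat f|\diff\xi,\qquad
\|f\|_{\sB^{\log}}=\int\ell\,|\hat f|\diff\xi,\qquad
\|f\|_{\sB^{1,\log}}=\int(1+|\xi|_1)\,\ell\,|\hat f|\diff\xi.
\]
For $0<\alpha\le1$ we also put $\|f\|_{\sB^{\log^\alpha}}=\int\ell^\alpha|\hat f|\diff\xi$. For compact $\Omega$ and locally Lipschitz $u$ on $\bR^d$, we set $\|u\|_{H^1(\Omega)}^2=\int_\Omega(u^2+|\nabla u|^2)$. The class $\cN_{L,W}$ consists of the fully connected ReLU networks with $L$ hidden layers of width $W$ and an affine output. It increases with $L$ and $W$, and the weights are unrestricted.

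It is convenient to describe networks as programs. A \emph{program with $w$ registers} has a state in $\bR^w$, which is initially an affine function of the input. A \emph{step} applies an affine map to the state and then applies to each coordinate either the identity, $\relu$, or $H=\mathbf 1_{[0,\infty)}$. The arguments of $H$ are called \emph{tested values}. The output is one of the final registers. Inputs always range over a bounded set, so all registers are bounded.

\begin{lemma}\label{lem:program}
Let $\cP:[0,1]^d\to\bR$ be computed by a program with $w$ registers and $L$ steps. For each $\delta>0$ there is $F_\delta\in\cN_{2L,w}$ such that $F_\delta(x)=\cP(x)$ whenever no tested value at $x$ lies in $(-\delta,0)$. Moreover, $\cP$ belongs to the closure of $\cN_{2L+2,w}$ in $L^2([0,1]^d)$.
\end{lemma}
\begin{proof}
Replace $H(t)$ by $\relu(1-\relu(-t/\delta))$, which equals $H(t)$ outside $(-\delta,0)$. Realize the identity as $\relu(t+M)-M$ with $M$ sufficiently large. This gives $F_\delta$. For each $x$, we have $F_\delta(x)=\cP(x)$ for all small $\delta$. Two more layers apply $y\mapsto\relu(2B-\relu(B-y))-B$, which clips the output to $[-B,B]$. Take $B=\sup|\cP|$ and use dominated convergence.
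\end{proof}

The \emph{code} of $b\in\{0,1\}^K$ is $\kappa(b)=\sum_ib_i2^{-i}$. We use four elementary operations.
\begin{enumerate}[label=(O\arabic*)]
\item \emph{Reading digits.} For $R\in[0,1)$, the assignments $T\leftarrow H(2R-1)$ and $R\leftarrow2R-T$ move the first binary digit of $R$ into $T$. By rescaling and reading $n$ digits, we can replace $R\in[0,2^n)$ by $\{R\}$ in $O(n)$ steps.
\item \emph{Sweeps.} If $R=\kappa(b)$ and we add $2^{-K}T$ to $R$ after each reading, then $T$ runs through $b_1,\dots,b_K$ and $R$ returns to $\kappa(b)$. During such a sweep, another register can accumulate any affine function of $b$. Similarly, a code can be shortened to its first $K'$ digits in $O(K')$ steps.
\item \emph{Multiplication by a selected constant.} Let $T\in\{0,1\}$ and $0\le Z\le M$, and let $\omega(0),\omega(1)$ be constants. The assignments
\[
T\leftarrow\relu\big(Z-M(1-T)\big),\qquad Z\leftarrow\omega(0)Z+\big(\omega(1)-\omega(0)\big)T
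\]
multiply $Z$ by the constant that the original $T$ selects. With $O(1)$ further registers, the identity $TZ=T(Z+M)-MT$ extends this to signed, and hence to complex, numbers.
\item \emph{Cosines.} For $R\in[0,2^n)$, the number $\cos(2\pi2^{-j}\lfloor2^jR\rfloor)$ can be computed with $O(1)$ registers in $O(n+j)$ steps. Indeed, it is the real part of $\prod_{i\le j}e(2^{-i})^{R_i}$, where $R_i$ are the digits of $\{R\}$.
\end{enumerate}

A \emph{wave} is a function on $\{0,1\}^K$ of the form
\[
\psi(b)=a\cos2\pi(\theta+c\cdot b),\qquad |a|\le1,\quad\theta\in\bR,\quad c\in\bR^K.
\]
It \emph{involves} the bit $b_i$ if $c_i\ne0$. The next lemma is the core of the paper. It encodes $n$ waves in a number of steps that depends only logarithmically on $n$. We use Chebyshev's estimate $\sum_{p\le x}\log p\asymp x$ for $x\ge2$. We also use Linnik's theorem \cite[Chapter 18]{IK}: if $q\ge2$ and $\gcd(a,q)=1$, there is a prime $p\equiv a\pmod q$ with $p\le q^C$.

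\begin{lemma}\label{lem:packet}
Let $K,n\in\bN$, $0<\eta<1$ and $\Lambda=\log(4Kn/\eta)$. There are distinct primes $p_1,\dots,p_n\le2^{C\Lambda^2}$ such that, for any waves $\psi_1,\dots,\psi_n$, some function $\Phi:\{0,1\}^K\to\bN$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item For all $u$ and $b$, we have $\|\Phi(b)/p_u-\psi_u(b)\|_\bT\le\eta$. The residue $\Phi(b)\bmod p_u$ depends only on the bits involved in $\psi_u$.
\item $\log\Phi(b)\le CnK\Lambda^3$ for all $b$.
\item For any constant $\lambda$, the map $(\kappa(b),A)\mapsto(\kappa(b),A+\lambda\Phi(b))$ can be computed with five registers in total and $CK\Lambda^2$ steps.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: the moduli.} Let $q_1<\dots<q_t$ be the first $t$ primes, with $t$ minimal such that $q=q_1\cdots q_t\ge4\pi K/\eta$. Chebyshev's estimate gives $t\le q_t\le C\Lambda$ and $\log q\le C\Lambda$. Put
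\[
B=\lceil8t/\eta\rceil,\qquad Q=4qn\lceil2B^t/\eta\rceil,
\]
so that $\log Q\le C\Lambda^2$. For $1\le u\le n$, Linnik's theorem provides a prime $p_u\equiv1+uQ\pmod{Q^2}$ with $p_u\le Q^C$. Since $n<Q$, these primes are distinct. They satisfy
\[
p_u\equiv1\pmod{4q},\qquad p_u>Q\ge8B^t/\eta.
\]

\emph{Step 2: an integer that represents one wave.} Fix $u$, and write $p=p_u$ and $\psi_u(b)=a\cos2\pi(\theta+c\cdot b)$. Round $\theta$ and the $c_i$ to nearest multiples $\tilde\theta,\tilde c_i$ of $1/q$. This changes the wave by at most $\pi(K+1)/q\le\eta/2$. Modulo $1$, each multiple of $1/q$ is an integer combination of the numbers $1/q_r$. Hence
\[
e(\tilde\theta+\tilde c\cdot b)=\prod_{r=1}^te\big(y_r(b)/q_r\big),\qquad y_r(b)=c_{r0}+\sum_{i=1}^Kc_{ri}b_i,
\]
with integers $c_{ri}$, which we take to be zero when $c_i=0$.

Choose $q_r$-periodic functions $\gamma_r:\bZ\to\bZ[\mathrm i]$ with $|\gamma_r(y)-Be(y/q_r)|\le1$, and let $\Gamma(b)=\prod_r\gamma_r(y_r(b))$. Then
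\[
\big|B^{-t}\Gamma(b)-e(\tilde\theta+\tilde c\cdot b)\big|\le(1+1/B)^t-1\le2t/B\le\eta/4.
\]
In particular $|\Gamma|\le2B^t$. Let $h$ be an integer nearest to $ap/(2B^t)$, and define the integer
\[
Y_u(b)=h\,\Gamma(b)+h\,\overline{\Gamma(b)}.
\]
We have $|Y_u/p-aB^{-t}\operatorname{Re}\Gamma|\le|\Gamma|/p\le\eta/4$. Adding the three errors gives
\begin{equation}\label{eq:Y}
|Y_u(b)/p_u-\psi_u(b)|\le\eta.
\end{equation}
Moreover, $Y_u$ depends only on the bits involved in $\psi_u$.

\emph{Step 3: a formula whose shape does not depend on the wave.} Since $4q$ divides $p-1$, the field $\bF_p$ contains an element $\zeta_r$ of order $q_r$ for each $r$, and a square root of $-1$. The latter defines a ring homomorphism $\iota:\bZ[\mathrm i]\to\bF_p$. The Vandermonde matrix $(\zeta_r^{vy})_{0\le v,y<q_r}$ is invertible, so there are $\beta_{rv}\in\bF_p$ with $\iota(\gamma_r(y))=\sum_{v=0}^{q_r-1}\beta_{rv}\zeta_r^{vy}$ for all $y\in\bZ$. Therefore
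\[
\iota(\Gamma(b))=\prod_{r=1}^t\sum_{v=0}^{q_r-1}\beta_{rv}\zeta_r^{vc_{r0}}\prod_{i=1}^K\big(\zeta_r^{vc_{ri}}\big)^{b_i}.
\]
The same argument applies to $\overline\Gamma$. Absorbing the constants, including $h$, into the factors with $i=1$, we obtain
\[
Y_u(b)\equiv\sum_{\pm}\prod_{r=1}^t\sum_{v=0}^{q_r-1}\prod_{i=1}^K\omega^{\pm,u}_{rvi}(b_i)\pmod{p_u}
\]
for suitable residues $\omega^{\pm,u}_{rvi}(0)$ and $\omega^{\pm,u}_{rvi}(1)$.

Let $\Pi=p_1\cdots p_n$. By the Chinese remainder theorem, for $z\in\{0,1\}$ there are integers $\omega^\pm_{rvi}(z)\in[1,\Pi]$ congruent to $\omega^{\pm,u}_{rvi}(z)$ modulo $p_u$ for every $u$. Define, over the integers,
\[
\Phi(b)=\sum_{\pm}\prod_{r=1}^t\sum_{v=0}^{q_r-1}\prod_{i=1}^K\omega^\pm_{rvi}(b_i).
\]
Then $\Phi\equiv Y_u\pmod{p_u}$, so \eqref{eq:Y} proves (a). The bound $\Phi\le2q\Pi^{Kt}$ proves (b).

\emph{Step 4: the program.} We use registers $R=\kappa(b)$, $A$, $Z$, $V$ and $T$. Fix a sign and set $Z\leftarrow1$. For $r=1,\dots,t$, first set $V\leftarrow0$. Then, for each $v$, multiply $Z$ by $\prod_i\omega^\pm_{rvi}(b_i)$ in one sweep using (O3), add $Z$ to $V$, and restore $Z$ by a second sweep with the reciprocal constants. After the last $v$, set $Z\leftarrow V$. This multiplies $Z$ by the $r$-th factor. After the last $r$, add $\lambda Z$ to $A$, and repeat with the other sign. The number of steps is $O(K\sum_rq_r)=O(K\Lambda^2)$.
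\end{proof}

\section{Log-Barron Space}\label{sec:space}
This section collects the two facts about the target spaces that we need: a reduction to finite Fourier sums, and a limit on the rate that any network can attain.

\subsection{Sparse Fourier Approximation}
We apply Maurey's argument separately on dyadic ranges of $\ell(\xi)$, using fewer samples for higher frequencies.

\begin{lemma}\label{lem:sample}
Let $\Omega\subset\bR^d$ be compact, $N=2^J\ge2$, and $n_\nu=N/2^\nu$ for $1\le\nu\le J$.
\begin{enumerate}[label=(\alph*)]
\item If $\|f\|_{\sB^{\log}}\le1$, there are functions
\[
g_\nu(x)=\frac{a_\nu}{n_\nu^2}\sum_{j=1}^{n_\nu^2}\cos2\pi(\xi_{\nu j}\cdot x+\theta_{\nu j}),\qquad a_\nu\ge0,\quad\sum_\nu a_\nu\le1,\quad\ell(\xi_{\nu j})<2^\nu,
\]
such that $\|f-\sum_\nu g_\nu\|_{L^2(\Omega)}\le2|\Omega|^{1/2}/N$.
\item If $\|f\|_{\sB^{1,\log}}\le1$, there are functions of the same form, with each cosine divided by $1+|\xi_{\nu j}|_1$, such that $\|f-\sum_\nu g_\nu\|_{H^1(\Omega)}\le4\pi|\Omega|^{1/2}/N$.
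\end{enumerate}
\end{lemma}
\begin{proof}
Write $f(x)=\int|\hat f(\xi)|\cos2\pi(\xi\cdot x+\theta(\xi))\diff\xi$. Let $f_\nu$ be the part of this integral over $E_\nu=\{2^{\nu-1}\le\ell<2^\nu\}$, and let $a_\nu=\int_{E_\nu}|\hat f|$. If $a_\nu>0$, draw $n_\nu^2$ independent frequencies from the density $|\hat f|\mathbf 1_{E_\nu}/a_\nu$. The resulting $g_\nu$ has mean $f_\nu$ and pointwise variance at most $a_\nu^2/n_\nu^2$. Thus some sample satisfies
\[
\|f_\nu-g_\nu\|_{L^2(\Omega)}\le\frac{2^\nu a_\nu}{N}|\Omega|^{1/2}\le\frac{2|\Omega|^{1/2}}N\int_{E_\nu}\ell\,|\hat f|.
\]
The part of $f$ with $\ell\ge N$ is bounded by $N^{-1}\int_{\ell\ge N}\ell|\hat f|$. Summation proves (a). For (b), replace $|\hat f|$ by $(1+|\xi|_1)|\hat f|$, and note that each cosine divided by $1+|\xi|_1$ has $H^1(\Omega)$ norm at most $2\pi|\Omega|^{1/2}$.
\end{proof}

\subsection{Lower Bounds}
\begin{proposition}\label{prop:lower}
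Let $\Omega=[0,1]^d$, $L,W\in\bN$ and $0<\alpha\le1$. Then
\begin{align*}
\sup_{\|f\|_{\sB^{\log^\alpha}}\le1}\ \inf_{F\in\cN_{L,W}}\|f-F\|_{L^2(\Omega)}&\ge\frac13\big(3L\log(W+1)\big)^{-\alpha},\\
\sup_{\|f\|_{\sB^{1,\log}}\le1}\ \inf_{F\in\cN_{L,W}}\|f-F\|_{H^1(\Omega)}&\ge\big(3L\log(W+1)\big)^{-1}.
\end{align*}
\end{proposition}
\begin{proof}
We follow the counting argument of \cite{T16}. Along a line, each layer divides each affine piece into at most $W+1$ pieces, so $F$ has at most $(W+1)^L$ pieces. Let $M=2(W+1)^L$ and $f_0(x)=\cos(2\pi Mx_1)$. On each line in the direction of $x_1$, the function $F$ is affine on at least half of the intervals $[j/M,(j+1)/M]\subset[0,1]$. On such an interval, $f_0$ is orthogonal to affine functions and $\partial_1f_0$ is orthogonal to constants. Hence
\[
\|f_0-F\|_{L^2(\Omega)}\ge\tfrac12,\qquad\|f_0-F\|_{H^1(\Omega)}\ge\pi M.
\]
Let $f(x)=f_0(x)\int\varphi(\xi)e(\xi\cdot x)\diff\xi$, where $\varphi$ is an even probability density supported in $\{|\xi|_1\le\eps\}$ and $\eps\le1$. As $\eps\to0$, we have $f\to f_0$ in $C^1(\Omega)$. For small $\eps$, the two distances from $f$ to $\cN_{L,W}$ are therefore at least $\frac13$ and $M+2$. Finally, $\hat f$ is a probability density on whose support $1+|\xi|_1\le M+2$ and $\ell(\xi)\le\log(M+3)\le3L\log(W+1)$. Dividing $f$ by the respective norm gives both bounds.
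\end{proof}

\section{$L^2$ convergence}\label{sec:L2}
Decoding the integer in Lemma~\ref{lem:packet} is expensive, because its length is proportional to $n$. We therefore add many such integers first and decode only once.

\begin{lemma}\label{lem:sum}
Let $g=\sum_\nu g_\nu$ be a finite sum on $\{0,1\}^K$ with $|g|\le1$. Suppose that $g_\nu$ is a sum of at most $n_\nu^2$ waves involving only the first $K_\nu$ bits, where $n_\nu,K_\nu\in\bN$ and $\max_\nu K_\nu=K$. Let $m=\sum_\nu n_\nu^2$, $0<\eta<1$ and $\Lambda=\log(4Km/\eta)$. Then a program with five registers and $C\Lambda^3\sum_\nu n_\nu K_\nu$ steps computes $g(b)$ from $\kappa(b)$ with error at most $\eta$.
\end{lemma}
\begin{proof}
Start with $A=0$, and treat the indices $\nu$ in order of decreasing $K_\nu$, each time shortening the code to $K_\nu$ digits. After padding with zero waves, divide the waves of $g_\nu/4$ into $n_\nu$ groups of size $n_\nu$. Apply Lemma~\ref{lem:packet} to each group with accuracy $\eta/(4m)$ and $\lambda=\sum_u1/p_u$. By part (a), $\lambda\Phi$ equals the sum of the group modulo $1$, up to an error of $n_\nu\eta/(4m)$. After $C\Lambda^2\sum_\nu n_\nu K_\nu$ steps, we have
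\[
\|A-g(b)/4\|_\bT\le\eta/4,\qquad A\ge0,\qquad\log(A+1)\le C\Lambda^3\max_\nu n_\nu K_\nu.
\]
Since $|g|/4+\eta/4<\frac12$, the number $4\{A+\frac12\}-2$ differs from $g(b)$ by at most $\eta$. Compute it by (O1).
\end{proof}

We now state the main theorem. Its optimal exponent comes from Lemma~\ref{lem:sum} alone, as in Case 1 of the proof. The other two cases control the dependence on $d$.

\begin{theorem}\label{thm:L2}
Suppose $f\in\sB^{\log}$. For any integer $L\ge2$ and any compact set $\Omega\subset[0,1]^d$, there is a ReLU network $F$ of width $d+4$ and depth $L$ such that
\[
\|f-F\|_{L^2(\Omega)}\le C\min\{d^{1/2},L^{1/4}\}\,\frac{\log^4L}{L}\,|\Omega|^{1/2}\|f\|_{\sB^{\log}},
\]
where $C$ is an absolute constant.
\end{theorem}
\begin{proof}
Assume $\|f\|_{\sB^{\log}}=1$ and $|\Omega|>0$. For $N=2^J\ge2$, take $g=\sum_\nu g_\nu$ from Lemma~\ref{lem:sample}(a). We claim that a program with $d+4$ registers computes $g$ on $[0,1)^d$, with error $O(1/N)$, in at most
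\begin{equation}\label{eq:steps}
CNJ^4\min\{d^{1/2},N^{1/3}\}
\end{equation}
steps.

Put $k_\nu=2^\nu+J$. Since $|\xi_{\nu j}|_1<2^{2^\nu}$, truncating each coordinate of $x$ to $k_\nu$ digits changes $g_\nu$ by at most $2\pi a_\nu/N$. We may therefore treat $g_\nu$ as a sum of $n_\nu^2$ waves in these $dk_\nu$ digits. Note that
\begin{equation}\label{eq:budget}
\sum_{\nu=1}^Jk_\nu n_\nu\le2NJ.
\end{equation}
Fix an absolute constant $w_0\ge5$ such that $w_0$ registers suffice for (O4). Call a set of $w_0$ registers a \emph{unit}, and let $w=\lfloor d/(4w_0)\rfloor$.

\emph{Case 1: $w=0$.} Here $d\le C$. With two spare registers, read the first $k_J$ digits of every coordinate into one code, listing all first digits, then all second digits, and so on. Apply Lemma~\ref{lem:sum} with $K_\nu=dk_\nu$ and $\eta=1/N$. Since $\Lambda\le CJ$, this takes $O(NJ^4)$ steps by \eqref{eq:budget}. It uses $\max\{d+2,5\}\le d+4$ registers.

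\emph{Case 2: $w\ge N^2$.} There are fewer than $N^2$ modes, so each can have its own unit. The initial affine map loads the phase $\xi_{\nu j}\cdot x+\theta_{\nu j}$, shifted by an integer so that it lies in $[0,2^N)$. By (O4), all cosines are computed simultaneously to accuracy $2\pi/N$ in $O(N)$ steps. One more step forms their weighted sum.

\emph{Case 3: $1\le w<N^2$.} Here $d\le Cw$ and $\log d\le CJ$. We first free some registers. Using two free registers and $O(k_J)$ steps, we can replace a pair of coordinates by one code that interleaves their first $k_J$ digits. This leaves three free registers in place of two. With $v\ge4$ free registers, we treat $\lfloor v/2\rfloor$ pairs simultaneously. Starting from $v=4$, all pairs are thus encoded after $O(\log d)$ rounds, that is, after $O(NJ)$ steps. An unpaired coordinate receives its own code.

There are now $\lceil d/2\rceil$ codes and at least $d/2+3$ free registers. These accommodate $w$ units, one running total, and $\lceil d/4\rceil$ registers for reading digits. In particular, all codes can be swept in two batches, while each unit accumulates its own affine function of all the digits.

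For $\nu=J,J-1,\dots,1$, shorten the codes to $k_\nu$ digits per coordinate. Doing this $w$ codes at a time takes $O(k_\nu)$ steps. Give each unit at most $m'=\lceil n_\nu^2/w\rceil$ waves of $g_\nu$. There are two ways to evaluate them and add them to the total.
\begin{enumerate}[label=(\roman*)]
\item Each unit treats one wave at a time. With its coefficients reduced modulo $1$, the phase lies in $[0,dk_\nu+1)$ and is obtained by sweeping the codes. Then (O4) gives the cosine to accuracy $2\pi/N$ in $O(J)$ steps. Since $J\le k_\nu$, the total cost is $O(k_\nu m')$.
\item By sweeping the codes, each unit obtains a single code of all $dk_\nu$ digits. It then runs Lemma~\ref{lem:sum} on its waves with $\eta=N^{-4}$. The cost is $O(dk_\nu\sqrt{m'}J^3)$.
\end{enumerate}
Whichever way is used for each $\nu$, the accumulated error is at most $2\pi/N+wJN^{-4}=O(1/N)$. If $m'=1$, then (i) costs $O(k_\nu)$. Otherwise $m'\le Cn_\nu^2/d$, and the cheaper way costs at most
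\[
Ck_\nu n_\nu J^3\min\{N/d,d^{1/2}\}\le Ck_\nu n_\nu J^3\min\{d^{1/2},N^{1/3}\}.
\]
Summing with \eqref{eq:budget} proves \eqref{eq:steps}.

Finally, let $D=\min\{d^{1/2},L^{1/4}\}$ and $X=L/(C_0D\log^4L)$, with a large absolute constant $C_0$. If $X<2$, the network $F=0$ suffices. Otherwise let $N$ be the largest power of two not exceeding $X$. Then $J\le\log L$ and $\min\{d^{1/2},N^{1/3}\}\le D$. By \eqref{eq:steps} and Lemmas~\ref{lem:program} and~\ref{lem:sample}, some $F\in\cN_{L,d+4}$ has error at most $C|\Omega|^{1/2}/N$. Since $N>X/2$, the theorem follows.
\end{proof}

\begin{remark}
Under the same hypotheses, \cite[Corollary 5.4]{SKH} gives the order $L^{-1/2}$. For fixed $d$, Theorem~\ref{thm:L2} is within a factor $O(\log^4L)$ of Proposition~\ref{prop:lower}. Uniformly in $d$, it gives the order $L^{-3/4}\log^4L$.
\end{remark}

The result extends to general compact sets and to weaker weights.

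\begin{corollary}\label{cor:general}
Let $0<\alpha\le1$, $f\in\sB^{\log^\alpha}$ and $L\ge2$, and let $\Omega\subset\bR^d$ be compact. There is $F\in\cN_{L,d+4}$ with
\[
\|f-F\|_{L^2(\Omega)}\le C\eps^\alpha|\Omega|^{1/2}\|f\|_{\sB^{\log^\alpha}},\qquad
\eps=\log(2+\operatorname{diam}\Omega)\min\{d^{1/2},L^{1/4}\}\frac{\log^4L}L.
\]
\end{corollary}
\begin{proof}
For $\alpha=1$, translate $\Omega$ and divide by $c=\operatorname{diam}\Omega$ to place it in the unit cube. This multiplies all frequencies by $c$, and $\log(2+ct)\le2\log(2+c)\log(2+t)$. So Theorem~\ref{thm:L2} applies. For $\alpha<1$, write $f=f_1+f_2$, where $\hat f_1=\hat f\,\mathbf 1_{\{\ell\le1/\eps\}}$. Then $\|f_1\|_{\sB^{\log}}\le\eps^{\alpha-1}\|f\|_{\sB^{\log^\alpha}}$ and $\|f_2\|_\infty\le\eps^\alpha\|f\|_{\sB^{\log^\alpha}}$. Approximate $f_1$ and discard $f_2$.
\end{proof}

By Proposition~\ref{prop:lower}, the exponent $\alpha$ is optimal. In particular, for fixed $d$, the worst-case rate $L^{-1/2}$ of \cite{SKH} holds for every $\alpha>\frac12$ and fails for every $\alpha<\frac12$. We turn next to polynomial weights.

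\begin{theorem}\label{thm:Bs}
Suppose $s>0$ and $f\in\sB^s$. For any $L\ge2$, there is $F\in\cN_{L,d+4}$ such that
\[
\|f-F\|_{L^2([0,1]^d)}\le C_{d,s}\Big(\frac{\log^4L}{L}\Big)^{1+2s/d}\|f\|_{\sB^s}.
\]
\end{theorem}
\begin{proof}
In this proof, constants may depend on $d$ and $s$. We first recover the cosine approximation of \cite{SX}, with a bound on the frequencies. Fix a real $\chi\in C_c^\infty((-1,2)^d)$ that equals $1$ on $[0,1]^d$. The Fourier coefficients of $\chi f$ on $[-1,2]^d$ are $c_n=3^{-d}(\hat\chi*\hat f)(n/3)$ for $n\in\bZ^d$. The rapid decay of $\hat\chi$ and the inequality $1+|n|_1\le3(1+|\xi|_1)(1+|n/3-\xi|_1)$ give
\[
\sum_n(1+|n|_1)^s|c_n|\le C\|f\|_{\sB^s}.
\]
Normalize the left side to be $1$. On the unit cube, $f=\sum_n|c_n|\cos2\pi(n\cdot x/3+\theta_n)$.

For an integer $N\ge2$, keep the $O(N^2)$ terms with $|n|_1\le N^{2/d}$. Discard those with $|n|_1>N^{2/d+1/s}$, whose total amplitude is at most $\eta=N^{-1-2s/d}$. The remaining terms have total amplitude at most $N^{-2s/d}$. As in Lemma~\ref{lem:sample}, we replace them by $N^2$ samples, with $L^2$ error at most $\eta$. The resulting sum has $O(N^2)$ modes, total amplitude at most $1$, and frequencies bounded by a power of $N$.

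Truncating the coordinates to $O(\log N)$ digits changes this sum by at most $\eta$. Read these digits into one code and apply Lemma~\ref{lem:sum}, in which $K$ and $\Lambda$ are $O(\log N)$. By Lemma~\ref{lem:program}, width $d+4$ and depth $O(N\log^4N)$ give the error $O(\eta)$. Take $N$ of order $L/\log^4L$, or $F=0$ when $L$ is bounded.
\end{proof}

\begin{remark}
Ma and Yang \cite[Theorem 2.3]{MY} prove that, at fixed width, the worst-case $L^2([0,1]^d)$ error on the unit ball of $\sB^s$ is at least of order $(L^2\log L)^{-1/2-s/d}$. Theorem~\ref{thm:Bs} is therefore optimal up to logarithmic factors, and it settles the question that they pose after that theorem.
\end{remark}

\section{$H^1$ convergence}\label{sec:H1}
The preceding networks are steep wherever a digit changes, so they do not approximate derivatives. We now approximate each dyadic frequency shell by local Taylor polynomials on its own grids, and join these continuously. This requires separate sums for each shell. The following lemma provides them at no greater cost than Lemma~\ref{lem:sum}.

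\begin{lemma}\label{lem:many}
Let $g_1,\dots,g_S$ be sums of waves on $\{0,1\}^K$, with $m\ge1$ waves in total, $|g_\sigma|\le1$ and $S\le2K$. Let $0<\eta<1$ and $\Lambda=\log(4Km/\eta)$. Starting from $\kappa(b)$, a program with $O(1)$ registers and $CK\sqrt m\Lambda^3$ steps successively writes numbers $\tilde g_1(b),\dots,\tilde g_S(b)$ into one register, where $|\tilde g_\sigma-g_\sigma|\le\eta$. Each $\tilde g_\sigma$ depends only on the bits involved in the waves of $g_\sigma$.
\end{lemma}
\begin{proof}
Suppose first that $m\ge K^2$. After padding with zero waves, arrange the waves of each $g_\sigma/4$ in rows of length $G=\lceil\sqrt m\rceil$. The total number of rows is $n\le m/G+S\le3\sqrt m$. Apply Lemma~\ref{lem:packet} to each of the $G$ columns, with accuracy $\eta/(4nG)$ and $\lambda=1$. The primes are the same for all columns, so row $u$ has a single prime $p_u$.

Accumulating the resulting integers in $A$ takes $O(GK\Lambda^2)$ steps. In $O(nK\Lambda^3)$ further steps, replace $A$ by its remainder $\Pi\{A/\Pi\}$, where $\Pi=\prod_up_u$. Let $\lambda_\sigma$ be the sum of $1/p_u$ over the rows of $g_\sigma$, and put
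\[
\tilde g_\sigma=4\{\lambda_\sigma A+\tfrac12\}-2.
\]
As in Lemma~\ref{lem:sum}, the error is at most $\eta$. Since now $A<\Pi$, each output costs only $O(n\Lambda^2)$ steps. It depends only on the residues of $A$ in its own rows, so Lemma~\ref{lem:packet}(a) gives the last assertion.

Suppose next that $m<K^2$. Reduce all coefficients of the phases modulo $1$ and round them down to $j=\lceil\log(2\pi(K+1)m/\eta)\rceil$ digits. This changes each $g_\sigma$ by at most $\eta$ and keeps zero coefficients zero. Every phase is now a multiple of $2^{-j}$ in $[0,K+1)$, so it occupies a field of $O(\Lambda)$ digits. The number obtained by concatenating the $m$ fields, ordered by $\sigma$, is an affine function of $b$. Compute it in one sweep, read off the phases in turn, and apply (O4). The cost is $O(K+S+m\Lambda)$, which suffices because $m\le K\sqrt m$.
\end{proof}

\begin{proposition}\label{prop:C1}
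Let $k\in\bN$ and
\[
g(x)=\sum_{j=1}^m\frac{a_j}{1+|\xi_j|_1}\cos2\pi(\xi_j\cdot x+\theta_j),\qquad\sum_j|a_j|\le1,\qquad1+|\xi_j|_1<2^k.
\]
Let $0<\eta<1$ and $\Lambda=\log(4dkm/\eta)$. There is a ReLU network $F$ of width $4d+C$ and depth at most $Cd^4(k+\Lambda)\sqrt m\Lambda^3$ such that $|g-F|+|\nabla g-\nabla F|_1\le\eta$ almost everywhere on $[0,1]^d$. In every layer, $d$ of its neurons retain the input $x\in[0,1]^d$.
\end{proposition}
\begin{proof}
Let $\eps=2^{-n}$, where the positive integer $n=O(\Lambda)$ is chosen in Step 3. Put $P=2d+1$, $M_l=2^{l+n}$, $\Delta=1/(4PM_k)$ and $\mathbf 1=(1,\dots,1)$. For $1\le l\le k$, let $g_l$ consist of the terms with $2^{l-1}\le1+|\xi_j|_1<2^l$, and define $G_l(y)=M_lg_l(y/M_l)$. Then
\begin{equation}\label{eq:G}
|G_l|\le2^{n+1},\qquad|\partial_iG_l|\le2\pi,\qquad\sum_{i,i'}|\partial_i\partial_{i'}G_l|\le4\pi^2\eps.
\end{equation}

\emph{Step 1: Taylor coefficients on shifted grids.} For $x'\in U=[0,1+\frac1{2P}]^d$ and $0\le u<P$, define
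\[
z_{lu}(x')=\big\lfloor M_l(x'+u\mathbf 1/P)\big\rfloor-M_lu\mathbf 1/P,
\]
with the floor taken in each coordinate. Let $b(x')$ list the first $k+n+1$ digits of all the numbers $(x_i'+u/P)/2\in[0,1)$. It has $K=Pd(k+n+1)$ bits. The point $z_{lu}(x')$ is an affine function of the first $l+n+1$ digits of the $d$ numbers with shift $u$, and it determines those digits.

Consequently, the values $G_l(z_{lu})$ and $\partial_iG_l(z_{lu})$ form $S=kP(d+1)\le2K$ sums, with $mP(d+1)$ terms in total. After division by $2^{n+3}$, they satisfy the hypotheses of Lemma~\ref{lem:many}. That lemma produces approximations $\alpha_0^{lu}$ and $\alpha_i^{lu}$ with error at most $\eps$, in lexicographic order of $(l,u,i)$, in
\begin{equation}\label{eq:pass}
O\big(d^3(k+\Lambda)\sqrt m\Lambda^3\big)
\end{equation}
steps. These approximations depend on $x'$ only through $z_{lu}(x')$.

\emph{Step 2: local approximations.} Let $\mathrm{sq}$ be the piecewise linear interpolant of $t^2$ on $[-10,10]$ with mesh size $10\cdot2^{-n-4}$. By \cite{Y17},
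\[
\mathrm{sq}(t)=100\Big(\frac{|t|}{10}-\sum_{j=1}^{n+4}4^{-j}\beta^{\circ j}\Big(\frac{|t|}{10}\Big)\Big),\qquad\beta(t)=\relu(2t)-2\relu(2t-1).
\]
Thus $\mu(a,r)=\frac14(\mathrm{sq}(a+r)-\mathrm{sq}(a-r))$ is computed with $O(1)$ registers, $O(n)$ steps and no tests. For every $|a|\le8$, we have $|\mu(a,r)-ar|\le\eps$ for all $|r|\le2$, and $|\partial_r\mu(a,r)-a|\le\eps$ for almost all such $r$. By \eqref{eq:G} and Taylor's formula, the function
\[
r\longmapsto\alpha_0^{lu}+\sum_{i=1}^d\mu(\alpha_i^{lu},r_i)-G_l(z_{lu}+r)
\]
is bounded on $[-2,2]^d$ by $(8\pi^2+1+3d)\eps\le\eps_1$, where $\eps_1=100d\eps$. Each of its first partial derivatives is bounded by $\eps_1$ almost everywhere.

\emph{Step 3: joining the pieces.} Let $\rho(r)=\min_i\min\{r_i,1-r_i\}$. For $x\in[0,1]^d$ and $x'\in U$ with $|x-x'|_\infty\le\Delta$, put $r=M_lx-z_{lu}(x')\in[-1,2]^d$ and
\[
v_{lu}(x,x')=\alpha_0^{lu}+\sum_i\mu(\alpha_i^{lu},r_i)+12P\eps_1\rho(r),\qquad V_l(x,x')=\max_uv_{lu}(x,x'),
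\]
where the coefficients are evaluated at $x'$. We claim that
\begin{equation}\label{eq:stable}
V_l(x,x')=V_l(x,x).
\end{equation}
Since $P$ is odd, $M_lu/P$ runs through all multiples of $1/P$ modulo $1$. Each coordinate therefore satisfies $\|M_l(x_i+u/P)\|_\bT<1/(2P)$ for at most one $u$. As $P>d$, some $u_0$ has $\rho(M_lx-z_{lu_0}(x))\ge1/(2P)$. Because $M_l\Delta\le1/(4P)$, we get $z_{lu_0}(x')=z_{lu_0}(x)$. Both maxima in \eqref{eq:stable} are thus at least $G_l(M_lx)+5\eps_1$.

If $z_{lu}(x')\ne z_{lu}(x)$, a grid hyperplane passes between $M_lx$ and $M_lx'$, so $\rho(r)\le1/(4P)$ for both choices of the grid point. Then $v_{lu}(x,x')$ and $v_{lu}(x,x)$ are at most $G_l(M_lx)+4\eps_1$, and this $u$ attains neither maximum. For every other $u$, the two values coincide by Step 1. This proves \eqref{eq:stable}.

Define $F(x)=\sum_lM_l^{-1}V_l(x,x)$. Holding $x'$ fixed in \eqref{eq:stable} shows that $F$ is continuous and piecewise affine near each point of the cube. The gradient of a finite maximum of such functions agrees almost everywhere with the gradient of one of them. Since $|\rho|\le1$ and $|\partial_i\rho|\le1$, Step 2 gives
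\[
|g-F|+|\nabla g-\nabla F|_1\le k(d+1)(1+12P)\eps_1\le Ckd^3\eps
\]
almost everywhere. Choose $n=O(\Lambda)$ so that this is at most $\eta$.

\emph{Step 4: exact realization by a network.} Fix $\tau\in[0,\Delta]$ and let $x'=x+\tau\mathbf 1$. We compute $F(x)=\sum_lM_l^{-1}V_l(x,x')$ with $2d+O(1)$ registers as follows. Keep $x$ unchanged in $d$ registers, and form the code of $b(x')$. Keep the numbers $\{M_lx_i'\}$ in $d$ other registers, updating them by (O1) when $l$ increases. Then
\[
r_i=\big\{\{M_lx_i'\}+\{M_lu/P\}\big\}-M_l\tau
\]
is available in $O(1)$ steps. Run the program of Step 1, pausing after each coefficient to evaluate $\mu$ and to update the running sums, minimum and maximum. Minima and maxima require only $\relu$. This adds $O(Kn)$ steps, so \eqref{eq:pass} still bounds the cost.

Consider an open cell of the grid $4\Delta\bZ^d$. When $x'$ ranges over this cell, $b(x')$ is constant, and so are the tested values in the program of Step 1. All other tested values come from taking the above digits and fractional parts. They are affine on the cell and do not vanish there, since a zero would force some $x_i'\in(PM_k)^{-1}\bZ=4\Delta\bZ$. Call $x$ \emph{good for $\tau$} if every coordinate of $x+\tau\mathbf 1$ has distance at least $\Delta/(4d)$ from $4\Delta\bZ$. The good points form finitely many compact boxes. Hence Lemma~\ref{lem:program}, with $\delta$ small enough, gives a network $F_\tau$ that equals $F$ at all good points. It retains $x$ at every point of the cube.

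Use the $2d+1$ values $\tau=j\Delta/(2d)$ with $0\le j\le2d$. For a given $x$, each coordinate violates the distance condition for at most one of them. At least $d+1$ of the numbers $F_\tau(x)$ therefore equal $F(x)$, and so does their median. Run these networks one after another, store their outputs in $2d+1$ further neurons, and sort them with $O(d^2)$ pairwise minima and maxima. This realizes $F$ on the whole cube with the stated width and depth.
\end{proof}

\begin{theorem}\label{thm:H1}
Suppose $f\in\sB^{1,\log}$. For any integer $L\ge2$ and any compact set $\Omega\subset[0,1]^d$, there is a ReLU network $F$ of width $4d+C$ and depth $L$ such that
\[
\|f-F\|_{H^1(\Omega)}\le Cd^4\,\frac{\log^4L}L\,|\Omega|^{1/2}\|f\|_{\sB^{1,\log}}.
\]
\end{theorem}
\begin{proof}
Normalize $\|f\|_{\sB^{1,\log}}=1$ and take the functions $g_\nu$ of Lemma~\ref{lem:sample}(b). Apply Proposition~\ref{prop:C1} to $g_\nu$ with $k=2^\nu$, $m=n_\nu^2$ and $\eta=N^{-2}$. Run the resulting networks successively, with one more neuron for their sum. The total $H^1(\Omega)$ error is at most $C|\Omega|^{1/2}/N$, and the depth is at most
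\[
Cd^4\log^3(dN)\sum_{\nu=1}^J\big(2^\nu+\log(dN)\big)n_\nu\le Cd^4N\log^4(dN).
\]
Choose $N$ to be the largest power of two not exceeding $L/(C_0d^4\log^4L)$, with $C_0$ large. If there is no such $N\ge2$, take $F=0$.
\end{proof}

By Proposition~\ref{prop:lower}, this bound is optimal for fixed $d$ up to the factor $\log^4L$.

\begin{remark}
Proposition~\ref{prop:C1} also gives a uniform version of Theorem~\ref{thm:Bs}. Here constants may depend on $d$ and $s$. If $\|f\|_{\sB^s}\le1$ and $m\ge2$, then \cite[Theorem 2]{MSX}, in the truncated form of \cite[Section 3.1]{MY}, provides a sum of $m$ modes with total amplitude $O(1)$, frequencies bounded by $m^{O(1)}$, and uniform error $O(m^{-1/2-s/d}\sqrt{\log m})$ on the cube. Divide this sum by a suitable power of $m$, and apply the proposition with $k=O(\log m)$ and $\eta$ a sufficiently small power of $m$. The depth is $O(\sqrt m\log^4m)$. Thus width $4d+C$ and depth $L$ give the uniform error $O\big((L^{-1}\log^4L)^{1+2s/d}\sqrt{\log L}\big)$.
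\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have determined the optimal exponents of approximation by deep narrow ReLU networks in three settings. They are $1$ for $\sB^{\log}$ in $L^2$, $1$ for $\sB^{1,\log}$ in $H^1$, and $1+2s/d$ for $\sB^s$ in $L^2$. Each is twice the exponent obtained in \cite{SKH} or \cite{MY}. The common reason is that a single sequence of layers can evaluate many unrelated Fourier modes, one modulo each of many primes.

Several limitations remain. The upper and lower bounds differ by logarithmic factors. The exponent $1$ in Theorem~\ref{thm:L2} comes with a factor $d^{1/2}$, and we do not know whether $\frac34$ is the best exponent attainable at width $d+4$ with an absolute constant. The $H^1$ theorem uses a larger width than \cite{SKH}, and its constant is polynomial in $d$. Finally, the construction needs very large weights specified to high precision. As with other super-convergence theorems, the results concern expressive power and make no claim about training or numerical stability.

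\end{document}
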